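# How much biased Riemannian splines can save: planar arms with heavy payloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the order of the largest saving that the biased Riemannian splines of Cabrera and Hatton can achieve over shortest-geodesic planning, for an ideal planar arm carrying a point payload of large mass $m$. There is no gravity or friction, and joint angles and speeds are unrestricted. An energy estimate bounds the ratio of the two rest-to-rest costs by $O(m)$. We prove that every arm with at least three links attains this order, whatever its lengths, link inertia and actuation cometric. Such an arm has moves whose optimal cost has order $m$, while the best timing of a shortest geodesic has cost of order $m^2$. For three links, equal links or generic lengths, this holds for every move along a workspace segment collinear with the base, outside a countable set of end radii. For these arms we also determine exactly which moves cost $o(m^2)$. Finally, we show that the linear law holds for almost every move of certain balanced arms, and that it fails off such lines for three links satisfying the strict triangle inequalities.

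## 1. Introduction

Cabrera and Hatton [3] describe a robot by a triple $(Q,g,\tilde g)$. The mass metric $g$ determines the force $F=g(\nabla_{\dot q}\dot q,\bullet)$ needed to follow a curve. The cometric $\tilde g$ records how the motors are attached, and assigns to the curve the cost

$$\int_0^1\tilde g(F,F)\,dt. \tag{1.1}$$

When $\tilde g$ is the dual of $g$, the cheapest rest-to-rest motion runs along a shortest geodesic. When (1.1) measures squared motor torques it need not do so, and the optimizers are the *biased splines* of [3]. We ask how large the resulting saving can be.

**Known results.** The paper [3] derives the differential equation of biased splines and illustrates their departure from geodesics on systems with two degrees of freedom. Its arms carry all their mass at the tip. Choi, Cabrera and Hatton [4] add gravity and drag and compute examples for a UR5 arm. Geodesics of the mass metric also remain in use for planning [8]. These works do not bound the gap between the two strategies, and we know of no earlier determination of its order for a robot arm.

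**Savings with a heavy payload.** We fix a planar arm whose links have positive inertia, and place a point mass $m$ at its tip. The arm is fully actuated, its links may cross, and there is no gravity, friction or speed limit. Let $C_m$ be the optimal cost between two postures, and let $C_m^{\rm geo}$ be the cost of the best-timed shortest geodesic. We prove the following.

1. The ratio $C_m^{\rm geo}/C_m$ is $O(m)$, uniformly in the postures (Proposition 2.1).
2. Every arm with at least three links has pairs of postures with $C_m\asymp m$ and $C_m^{\rm geo}\asymp m^2$ (Theorem 4.2). Thus the first bound is sharp for each such arm.
3. Suppose the lengths satisfy a condition (H), which covers three links, equal links and generic lengths. Then these rates hold whenever the two payload positions bound a workspace segment collinear with the base, except for countably many end radii.
4. With at least three links and (H), if the tip can reach the base then *all* moves cost $o(m^2)$, uniformly. If it cannot, the moves that cost $o(m^2)$ are exactly those whose payload positions lie on one ray from the base (Theorem 4.3).

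With two links, the saving stays bounded for every fixed move that displaces the payload from a nonsingular position (Proposition 2.2).

**Robot dynamics.** For the moves in item 2, torques of order $\sqrt m$ carry the mass $m$ across a fixed distance in unit time. Equivalently, the minimum time with bounded torques has order $m^{1/4}$, rather than the order $m^{1/2}$ obtained by pushing directly.

Several related effects are known. Redundancy is used to lower torques in [5], mechanical advantage near singular postures is studied in [7], and weightlifting motions are computed in [13]. Centrifugal assistance appears in the computed time-optimal motions of [12]. Our contribution is the scaling law, with matching upper and lower bounds.

**Overview of key concepts.** An arm with three or more links can move while its tip stays fixed. When these self-motions are fast, small torques deliver large power. The whirling links then press on the payload as a gas presses on a piston, in the direction in which the volume of the self-motion manifold increases.

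This pressure is classical in the theory of adiabatic invariants [1], and forces produced by fast motions are used in vibrational control [2]. The usual averaging derivations require ergodic or integrable fast motion, which an arbitrary arm need not have. We use only Liouville's theorem, which supplies *one* free trajectory that speeds up the payload. The motors steer onto that trajectory, and a geometric sequence of such boosts launches the payload from rest. To apply this across the workspace, we show that under (H) the self-motion volume is nowhere locally constant.

**Outline of the paper.** Section 2 fixes the setting and proves the general bounds. Section 3 constructs the launch for a system with one heavy coordinate. Section 4 proves the main theorems, describes the optimal trajectories and treats two examples. Appendix A contains the volume computation.

## 2. Preliminaries on the geometric setting: arms, forces and costs

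### 2.1. Kinematics and costs

The arm has $n\ge2$ links of lengths $\ell_j>0$. A *posture* is a point $q=(\theta_1,\dots,\theta_n)$ of the torus $Q$ of link orientations. The base is at $0\in\mathbb C$ and the payload is at

$$x(q)=\sum_j\ell_je^{i\theta_j}.$$

The workspace is the annulus $r_{\min}\le|x|\le r_{\max}$, where $r_{\max}=\sum\ell_j$ and $r_{\min}=\max(0,\,2\max_j\ell_j-r_{\max})$. The map $x$ is a submersion except at collinear postures. We call the numbers $|\sum\pm\ell_j|$ the *critical radii*.

The mass metric is

$$g_m=k+m\,|dx|^2.$$

Here $k$ is any real-analytic Riemannian metric invariant under the rigid rotations $R_\psi$ about the base. The kinetic energy of rigid links with positive moments of inertia is of this kind. The cometric $\tilde g$ is any smooth positive definite cometric independent of $m$. This includes the serial and parallel torque cometrics of [3].

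A *move* from $q_0$ to $q_1$ is an $H^2$ curve joining them with zero velocity at both ends. We write $x_i=x(q_i)$ and define:

- $C_m$, the infimum of (1.1) over moves of unit duration;
- $C_m^{\rm geo}$, the same infimum over moves that follow a shortest $g_m$-geodesic, with any timing;
- $T_m$, the infimum of the durations of moves with $\tilde g(F,F)\le1$.

Minimizers for $C_m$ are biased splines, but we will not need their differential equation. Speeding up a move by a factor $s$ multiplies its force by $s^2$, so

$$C_m\le T_m^4. \tag{2.1}$$

Throughout, $m\ge1$, and $c,K$ denote positive constants independent of $m$. They may depend on the endpoints unless we say otherwise. We write $A\asymp B$ if $cB\le A\le KB$ for all large $m$.

### 2.2. Rescaled forces

Put $\varepsilon=1/m$ and $G=\varepsilon g_m=|dx|^2+\varepsilon k$. The force for $G$ is

$$\Phi=\varepsilon F=\langle\ddot x,dx\rangle+\varepsilon\,k(D_t\dot q,\bullet), \tag{2.2}$$

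where $D$ is the Levi-Civita connection of $k$. Norms of vectors and covectors on $Q$ refer to $k$. Since $Q$ is compact, (1.1) is comparable to $m^2\|\Phi\|_{L^2}^2$.

Let $E=G(\dot q,\dot q)$. Then

$$\tfrac12\dot E=\langle\Phi,\dot q\rangle,\qquad |\dot q|\le\sqrt{E/\varepsilon},\qquad \Big|\frac{d}{dt}\sqrt E\Big|\le\frac{|\Phi|}{\sqrt\varepsilon}. \tag{2.3}$$

Let $Z$ generate the rotations. The angular momentum $x\times\dot x+\varepsilon k(\dot q,Z)$ has derivative $\langle\Phi,Z\rangle$. For a curve starting at rest, (2.3) gives $\varepsilon|\dot q|\le\|\Phi\|_{L^1}$, and hence

$$|x\times\dot x|\le K\|\Phi\|_{L^1}. \tag{2.4}$$

We call a family of curves indexed by small $\varepsilon$ **cheap** if its duration is $O(1)$ and $\sup|\Phi|=O(\sqrt\varepsilon)$. Write $q_0\sim q_1$ if a cheap family of moves joins them. By time reversal and concatenation this is an equivalence relation, and it is invariant under rotations.

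A cheap move has $|F|=O(\sqrt m)$. Slowing it down and using (2.1) gives

$$q_0\sim q_1\quad\Longrightarrow\quad T_m=O(m^{1/4})\ \text{ and }\ C_m=O(m). \tag{2.5}$$

### 2.3. General bounds

Fix $\lambda>0$ with $\tilde g\ge\lambda k^*$, and let $d_m$ be the $g_m$-distance from $q_0$ to $q_1$.

**Proposition 2.1.** *With $K$ independent of the endpoints,*

$$12\lambda\,m\,|x_1-x_0|^2\le12\lambda\,d_m^2\le C_m\le C_m^{\rm geo}\le Km\,d_m^2.$$

*In particular, $C_m^{\rm geo}=O(m^2)$ and $C_m^{\rm geo}/C_m=O(m)$, uniformly over $q_0\ne q_1$.*

**Proof.** The $g_m$-speed $u$ of a move satisfies

$$\dot u^2\le g_m^*(F,F)\le k^*(F,F)\le\tilde g(F,F)/\lambda.$$

Since $u$ vanishes at both ends,

$$\sqrt m\,|x_1-x_0|\le d_m\le\int_0^1u\,dt=\int_0^1(\tfrac12-t)\,\dot u\,dt\le\|\dot u\|_{L^2}/\sqrt{12}.$$

For the upper bound, $g_m\le Kmk$ gives $\tilde g\le Km\,g_m^*$ and $d_m^2\le Km$. A shortest geodesic traversed with arclength $d_m(3t^2-2t^3)$ has $\int g_m^*(F,F)\,dt=12d_m^2$. $\square$

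**Proposition 2.2.**

*(a) If $x_0\ne x_1$ and $|x_0|$ is not critical, then $C_m^{\rm geo}\ge cm^2$.*

*(b) If moreover $n=2$, then $C_m\ge cm^2$.*

*(c) For any $n$, if $r_{\min}>0$ and $x_0,x_1$ lie on different rays from the base, then $C_m\ge cm^2$.*

**Proof.** In each case we must bound $\|\Phi\|_{L^2}$ below. For (a) and (b), let $B$ be a closed disc of regular values centred at $x_0$, of radius $s_0<|x_1-x_0|$.

(a) Let $\gamma$ be a shortest geodesic with unit $G$-speed. Then $\gamma([0,s_0])$ lies over $B$, where $x$ is a trivial bundle with compact fibre. We can therefore join $\gamma(0)$ to $\gamma(s_0)$ by a curve on $[0,s_0]$ whose payload velocity is constant and whose $k$-speed is at most $K$.

The curve $\gamma$ minimizes $\int(|x'|^2+\varepsilon|q'|^2)\,ds$, while the competitor minimizes the first term. Hence

$$\int_0^{s_0}|\gamma'|^2\,ds\le K.$$

Consider a move $\gamma(s(t))$. Its force is $\Phi=\ddot s\,G(\gamma',\bullet)$, so $|\ddot s|\le|\Phi||\gamma'|$. Let $v\ge s_0$ be the maximum of $\dot s$ up to the first time that $s=s_0$. Integrate from the last zero of $\dot s$ preceding this maximum. On that interval $s$ increases, so

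$$\frac{v^3}3=\int\dot s^2\ddot s\,dt\le\|\Phi\|_{L^2}\Big(\int\dot s^4|\gamma'|^2dt\Big)^{1/2}\le\|\Phi\|_{L^2}\,(Kv^3)^{1/2}.$$

Thus $\|\Phi\|_{L^2}^2\ge s_0^3/(9K)$.

(b) Over $B$ the map $x$ is a local diffeomorphism, so $|\dot q|\le K\sqrt E$ there. The first identity in (2.3) gives $|\dot x|\le\sqrt E\le K\|\Phi\|_{L^1}$ until the payload leaves $B$. Hence $s_0\le K\|\Phi\|_{L^1}$.

(c) By (2.4), the polar angle of the payload changes by at most $K\|\Phi\|_{L^1}/r_{\min}^2$. $\square$

## 3. Launching a heavy coordinate with light ones

In this section, $N$ is a compact manifold with boundary, fibred by a submersion $r:N\to[r_-,r_+]$. Its fibres $\Sigma_r$ are closed connected manifolds of dimension $d\ge1$. The metric is

$$G=dr^2+\varepsilon k_\varepsilon,$$

where $k_\varepsilon$ is a Riemannian metric depending smoothly on $\varepsilon\in[0,\varepsilon_0]$. Norms and the connection $D$ now refer to $k_\varepsilon$. Formulas (2.2) and (2.3) hold with $r$ in place of $x$.

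Let $H=\operatorname{grad}r/|\operatorname{grad}r|^2$. Every velocity splits as $\dot q=\dot rH+Y$, with $Y$ tangent to the fibre. We call it *horizontal* if $Y=0$. Let $V(r)$ be the $k_0$-volume of $\Sigma_r$.

**Proposition 3.1.** *Suppose $V'>0$ on $[r_-,r_+]$. From rest at any point of $\Sigma_{r_-}$, a cheap family reaches $\Sigma_{r_+}$ with horizontal velocity and $\dot r=1$.*

If $V'<0$, replacing $r$ by $-r$ gives a launch in the opposite direction. We prove the proposition after two lemmas.

### 3.1. Forces tangent to the fibres

The energy splits as

$$E=v^2+w^2,\qquad v=\dot r\sqrt{1+\varepsilon|H|^2},\qquad w=\sqrt\varepsilon\,|Y|.$$

**Lemma 3.2.** *Suppose $\Phi=k_\varepsilon(f,\bullet)$ with $f$ tangent to the fibres. Then $|\ddot r|\le KE$ and, wherever $w>0$,*

$$\big|\dot w-k_\varepsilon(f,Y)/w\big|\le KE.$$

**Proof.** The equation of motion is $\ddot r\operatorname{grad}r+\varepsilon D_t\dot q=f$. Apply $dr$ and use $\ddot r=dr(D_t\dot q)+\operatorname{Hess}r(\dot q,\dot q)$. This gives

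$$(|\operatorname{grad}r|^2+\varepsilon)\,\ddot r=\varepsilon\operatorname{Hess}r(\dot q,\dot q),$$

and the first bound follows from $\varepsilon|\dot q|^2\le E$. Pairing the equation with $Y$ gives

$$w\dot w=k_\varepsilon(f,Y)-\varepsilon\dot r\,k_\varepsilon(D_{\dot q}H,Y).$$

The last term has absolute value at most $K|\dot r|\sqrt\varepsilon|\dot q|\,w\le KEw$. $\square$

### 3.2. One boost

**Lemma 3.3.** *Suppose $V'>0$. There are $c_*,u_*,K>0$ with the following property for all small $\varepsilon$. Let*

$$\sqrt\varepsilon\le u\le u_*,\qquad\tau=u^{1/3},\qquad\delta=\tau^4,\qquad[\rho,\rho+4\delta]\subset[r_-,r_+].$$

*Any horizontal state over $\rho$ with $\dot r=u$ can be steered to a horizontal state with $(1+c_*)u\le\dot r\le4u$. The motion stays over $[\rho,\rho+4\delta]$, lasts at most $K\tau$, and has $|\Phi|\le K\sqrt\varepsilon$.*

**Proof.** Let $\eta>0$ be a small parameter. The constants $c,K$ below do not depend on it. Put $E_0=\eta\tau^2$, so that

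$$E_0\delta=\eta u^2,\qquad E_0^{3/2}=\eta^{3/2}u.$$

Once $\eta$ is fixed, we take $u_*$ small enough that $E_0\ge2u^2$ and $KE_0\le1$.

*Step 1: a free trajectory that gains speed.* Consider the states over $\rho+3\delta$ with $E=E_0$ and $v\ge u$, and follow them backwards under the geodesic flow. By Lemma 3.2, $|d(\dot r^2)/dr|\le KE_0$ while $\dot r>0$. Thus $\dot r^2$ changes by at most $K\eta u^2$ over a distance $\delta$. For small $\eta$ and $\varepsilon$, all these trajectories reach $\Sigma_{\rho+2\delta}$ transversally.

Restrict momenta to the tangent spaces of a fibre $\Sigma$. This identifies the states over $\Sigma$ having $E=E_0$ and $v>0$ with an open disc bundle in $T^*\Sigma$. The $G$-norm of the restricted momentum is $w$. In these coordinates the passage map between the two fibres is injective and symplectic, so it preserves volume.

Our starting set is the disc bundle of radius $W=(E_0-u^2)^{1/2}$. Its volume is $b_d\,\varepsilon^{d/2}V_\varepsilon(\rho+3\delta)W^d$, where $b_d$ is the volume of the unit $d$-ball and $V_\varepsilon$ is the $k_\varepsilon$-volume of the fibre. Its compact image must therefore contain a state with

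$$w^d\ge W^d\,\frac{V_\varepsilon(\rho+3\delta)}{V_\varepsilon(\rho+2\delta)}.$$

For small $\varepsilon$ we have $(\log V_\varepsilon)'\ge c$. This state thus has $w^2\ge W^2(1+c\delta)$, and consequently

$$v^2=E_0-w^2\le u^2-c\delta W^2\le(1-c\eta/2)\,u^2.$$

Run forwards, it gives a geodesic arc from $\rho+2\delta$ to $\rho+3\delta$ such that, after renaming $c$,

$$\dot r_{\rm in}\le(1-c\eta)u,\qquad\dot r_{\rm out}\ge(1-K\varepsilon)u.$$

Since $\dot r^2$ varies by at most $K\eta u^2$, we have $|\dot r-u|\le K(\eta+\varepsilon)u$ along this arc.

*Step 2: starting and stopping the light coordinates.* At the end of the arc, apply the brake

$$f=-2\sqrt\varepsilon\,Y/|Y|$$

until $Y=0$. The energy decreases, and Lemma 3.2 gives $\dot w\le-2+KE_0\le-1$. So the velocity becomes horizontal within time $\sqrt{E_0}=\sqrt\eta\,\tau$. Meanwhile $\dot r$ changes by at most $K\eta^{3/2}u$, and $r$ changes by at most $2u\sqrt\eta\,\tau\le\delta$.

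Apply the same construction, with time reversed, at the start of the arc. We obtain a motion between horizontal states that begins over $[\rho+\delta,\rho+2\delta]$ and ends over $[\rho+3\delta,\rho+4\delta]$. Its initial and final values of $\dot r$ lie in $[u/2,2u]$ and satisfy

$$u_{\rm in}\le(1-c\eta+K\eta^{3/2})u,\qquad u_{\rm out}\ge(1-K\varepsilon-K\eta^{3/2})u.$$

Fix $\eta$ small. Then $u_{\rm out}/u_{\rm in}\ge1+c_*$ for some $c_*>0$ and all small $\varepsilon$. Rescale time by a factor in $[1/2,2]$ so that $u_{\rm in}=u$.

*Step 3: reaching the entry state.* The flow of $H$ identifies $N$ with $[r_-,r_+]\times\Sigma_{r_-}$, with bounds uniform in $\varepsilon$. Starting from the given state, keep $\dot r=u$ until the entry value of $r$ is reached. This takes a time between $\tau$ and $2\tau$.

During this time, move the fibre coordinate from rest to rest to its required value. The fibre is compact and connected, so this can be done with $|D_t\dot q|\le K/\tau^2$. Since $\ddot r=0$ and $\tau\ge\varepsilon^{1/6}$, we get

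$$|\Phi|\le K\varepsilon/\tau^2\le K\varepsilon^{2/3}.$$

Following this motion by that of Step 2 proves the lemma. $\square$

### 3.3. The launch

**Proof of Proposition 3.1.** First move horizontally with $\ddot r=\sqrt\varepsilon$ for unit time. This is cheap and gives the speed $u_0=\sqrt\varepsilon$.

Then apply Lemma 3.3 repeatedly until the speed exceeds $u_*$. The successive speeds $u_j$ grow at least geometrically. The total time is therefore at most $K\sum u_j^{1/3}\le Ku_*^{1/3}$, and the total distance is at most $4\sum u_j^{4/3}\le Ku_*^{4/3}$. Decreasing $u_*$ if necessary, all the boosts fit inside $[r_-,r_+]$.

Finally, coast horizontally at constant $\dot r$ to $r_+$, which requires $|\Phi|=O(\varepsilon)$. The final speed lies in $[u_*,4u_*]$, so a bounded rescaling of time makes it $1$. $\square$

## 4. Torque-optimal trajectories of planar arms

From now on $n\ge3$.

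### 4.1. Self-motion volumes

For real $r\ne0$, the fibre $M_r=x^{-1}(r)$ is the space of closed polygons with sides $\ell_1,\dots,\ell_n,|r|$, modulo orientation-preserving isometries. We use the following theorem of Lenhart and Whitesides [9]; see also [10].

> A nonempty space of planar polygons with prescribed side lengths is either connected, or has two components that are exchanged by reflection.

In our coordinates the reflection is $\theta\mapsto-\theta$.

Over an interval of positive noncritical radii, each component of $M_r$ varies in an analytic family. Its $k$-volume $V(r)$ is analytic, as one sees by transporting it along the analytic field $\operatorname{grad}r/|\operatorname{grad}r|^2$ on $\bigcup_rM_r$.

Call a posture in such a component *good* if $V'(r)\ne0$, and call its rotations good as well. The set of **exceptional radii** is

$$\mathcal R=\{|x(q)|:\ q\text{ is not good}\}.$$

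It contains the critical radii, and it contains $0$ when $r_{\min}=0$.

In a collinear posture with $x>0$, call a link *backward* if $\theta_j=\pi$. We will use the following condition.

**(H)** *Collinear postures with the same value $x>0$ have the same number of backward links.*

This holds for equal lengths and whenever the signed sums $\sum\pm\ell_j$ are distinct. It also holds for all three-link arms. Indeed, a three-link posture with zero or two backward links is the only posture in its fibre.

**Lemma 4.1.** *The fibres $M_r$ are connected, and $V(r)\to0$, as $r$ approaches $r_{\max}$ or a positive $r_{\min}$. The set $\mathcal R$ is countable near these radii. Under* (H), *all of $\mathcal R$ is countable.*

**Proof.** The postures with $x$ real and positive form a manifold of dimension $n-1$, on which $r=\sum\ell_j\cos\theta_j$. The critical points of $r$ are the collinear postures.

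Consider one with signs $s_j=\cos\theta_j$ and value $r_c>0$. The Hessian of $r_c-r$ is the restriction of the form $\sum s_j\ell_j\xi_j^2$ to the hyperplane $\sum s_j\ell_j\xi_j=0$. For this form, the hyperplane is the orthogonal complement of $(1,\dots,1)$, a vector on which the form equals $r_c>0$. So if $\nu$ links are backward, the Hessian is nondegenerate of signature $(n-1-\nu,\nu)$.

The definite cases are exactly the unique postures at $r_{\max}$ and at a positive $r_{\min}$. Nearby fibres are small spheres of dimension $n-2\ge1$, which proves the first assertion. In particular, $V$ is nonconstant on the adjacent intervals of noncritical radii.

Take any other maximal interval of positive noncritical radii, with upper end $r_c<r_{\max}$. Under (H), the critical points at $r_c$ have a common indefinite signature. Each is a limit of postures of smaller radius and is fixed by the reflection. By the theorem quoted above, it lies in the closure of every family of components over the interval. Lemma A.1, applied to $r_c-r$, shows that each family has nonconstant volume.

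The conclusions follow because the derivative of a nonconstant analytic function has countably many zeros. $\square$

### 4.2. The main theorems

**Theorem 4.2.** *Let $n\ge3$. Suppose that $x_0\ne x_1$, that the segment $[x_0,x_1]$ lies in the workspace and on a line through the base, and that $|x_0|,|x_1|\notin\mathcal R$. Then*

$$C_m\asymp m,\qquad T_m\asymp m^{1/4},\qquad C_m^{\rm geo}\asymp m^2.$$

*Such pairs exist for every arm with $n\ge3$, whether or not* (H) *holds. Consequently*

$$\sup_{q_0\ne q_1}C_m^{\rm geo}/C_m\asymp m.$$

**Proof.** Suitable pairs exist near $r_{\max}$ by Lemma 4.1. In view of (2.1), (2.5) and Propositions 2.1 and 2.2(a), it remains to prove $q_0\sim q_1$.

Let $(\alpha,\beta)$ be $(r_{\min},r_{\max})$ if $r_{\min}>0$, and $(-r_{\max},r_{\max})$ otherwise. After a rotation, $x_0$ and $x_1$ lie in this real interval. We show that all good postures over it are equivalent.

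*Step 1: a track for coasting.* We construct a smooth curve $\sigma:(\alpha,\beta)\to Q$ with $x(\sigma(r))=r$. We divide the links into groups and keep the links of each group parallel, so that a group acts as one link. Let $L_1$ be the length of a longest link.

If $r_{\min}>0$, use this link and the group of all the others. The triangle they form over the side $r$ is nondegenerate and depends smoothly on $r$.

If the links can be split into two groups of equal length, orient these at the angles $\pm\arccos(r/r_{\max})$.

In the remaining case, distribute the other links between two groups, always adding to the currently shorter one. Their lengths $L_2,L_3>0$ satisfy $|L_2-L_3|\le L_1\le L_2+L_3$. Both inequalities are strict, since otherwise there would be an equal split. Choose a smooth function $L(r)$, equal to $L_1$ near $0$, with

$$|L_2-L_3|<L(r)<L_2+L_3,\qquad\big|L_1-|r|\big|<L(r)<L_1+|r|\quad(r\ne0).$$

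These two intervals overlap for $0<|r|<r_{\max}$, so a partition of unity provides $L$.

Bend the two groups so that they act as one link of length $L(r)$. Near $0$, orient this link and the longest link at $\pm\arccos(r/2L_1)$. Away from $0$ they form a nondegenerate triangle with the side $r$, so this choice continues smoothly. This gives $\sigma$.

The reflection of $\sigma$ has the same property, and we call both curves *tracks*. Every component of every $M_r$, for nonzero $r\in(\alpha,\beta)$, meets a track.

*Step 2: launching onto a track.* Call a good posture over $(\alpha,\beta)$ *rightward* or *leftward* according to the sign of $dV/dr$ in the signed coordinate $r$. Let $q\in M_{r_-}$ be rightward, and let $\sigma$ be a track through its component. Choose $r_-<r_+<r_{++}$ close together. We construct a cheap family from rest at $q$ to the state $(\sigma(r_{++}),\sigma'(r_{++}))$.

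Let $N$ be the component of $x^{-1}([r_-,r_+])$ containing $q$. Write nearby postures as $R_\psi\hat q$ with $\hat q\in N$. Put $I=k(Z,Z)$ and $\Lambda=k(Z,\bullet)|_{TN}$. Completing the square gives

$$G=(r^2+\varepsilon I)\Big(d\psi+\frac{\varepsilon\Lambda}{r^2+\varepsilon I}\Big)^2+dr^2+\varepsilon k_\varepsilon,\qquad k_\varepsilon=k|_N-\frac{\varepsilon\Lambda^2}{r^2+\varepsilon I}.$$

Thus $(\psi,\hat q)\mapsto\hat q$ is a Riemannian submersion onto a system to which Proposition 3.1 applies. Lift the resulting launch with zero angular momentum, that is, with $\psi(0)=0$ and

$$\dot\psi=-\varepsilon\Lambda(\dot{\hat q})/(r^2+\varepsilon I).$$

The force of this lift is the pullback of the force on $N$, so the lift is cheap. By (2.3), $|\dot{\hat q}|=O(\varepsilon^{-1/2})$. Hence $\psi$ and $\dot\psi$ are $O(\sqrt\varepsilon)$.

The launch ends over $r_+$ with $\dot r=1$ and bounded velocity. Continue $\hat q$ with $\dot r=1$ and uniformly bounded $C^2$ norm to the state $(\sigma(r_{++}),\sigma'(r_{++}))$. This is possible because the family of components over $[r_+,r_{++}]$ is a trivial bundle with compact connected fibre.

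At the same time, bring $(\psi,\dot\psi)$ to $(0,0)$ by a cubic polynomial with coefficients $O(\sqrt\varepsilon)$. The payload $re^{i\psi}$ then has acceleration $O(\sqrt\varepsilon)$, so this stage is cheap by (2.2). Leftward postures are treated symmetrically.

*Step 3: catching the payload.* Suppose $q$ is rightward, $q'$ is leftward, $x(q)<x(q')$, and one track $\sigma$ meets both of their components. Launch from $q$, coast along $\sigma$ with $\dot r=1$, and finish with the time reversal of the launch from $q'$. Coasting has $\ddot x=0$, so $|\Phi|=O(\varepsilon)$. Therefore $q\sim q'$.

By Lemma 4.1, there are rightward postures $q_\alpha$ over points arbitrarily near $\alpha$, and leftward postures $q_\beta$ over points arbitrarily near $\beta$. Their fibres are connected, and so meet both tracks.

Given two good postures, choose $q_\alpha$ and $q_\beta$ on either side of both. Then $q_\alpha\sim q_\beta$. A rightward posture between them is equivalent to $q_\beta$, and a leftward one is equivalent to $q_\alpha$. So the two given postures are equivalent. $\square$

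The next theorem covers all pairs of postures, including those at exceptional radii.

**Theorem 4.3.** *Let $n\ge3$ and assume* (H).

*(a) If $r_{\min}=0$, then $\sup_{q_0,q_1}C_m=o(m^2)$.*

*(b) If $r_{\min}>0$, then $C_m=o(m^2)$ when $x_0,x_1$ lie on the same ray from the base, and $C_m\asymp m^2$ otherwise.*

**Proof.** Put $\Theta_m=T_m/\sqrt m$. This function is symmetric and satisfies the triangle inequality, and $C_m\le m^2\Theta_m^4$.

A unit-time move with $|\Phi|\le A$ gives $\Theta_m\le K\sqrt A$. Following a shortest $k$-geodesic with cubic timing therefore gives

$$\Theta_m(q,q')\le K\operatorname{dist}_k(q,q')^{1/2},$$

with $K$ independent of the endpoints. So the functions $\Theta_m$ are equicontinuous.

The function $|x|$ is nonconstant on every open set, and $\mathcal R$ is countable. Postures with radius outside $\mathcal R$ are thus dense in $Q$. By rotation invariance, they are also dense among the postures over any open ray. Theorem 4.2 and equicontinuity give $\Theta_m\to0$ for every pair over a common open ray. Together with Propositions 2.1 and 2.2(c), this proves (b).

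For (a), first let $x_0,x_1\ne0$, and fix a small $\rho>0$. Choose two postures of radius $\rho$, one over each of the two rays, that are rotations of each other. Rotating one into the other in unit time requires $|\Phi|\le K(\rho+\varepsilon)$. The triangle inequality gives

$$\limsup_{m\to\infty}\Theta_m(q_0,q_1)\le K\sqrt\rho.$$

Since $\rho$ is arbitrary, $\Theta_m\to0$ on a dense set of pairs. Equicontinuity and compactness make the convergence uniform. $\square$

### 4.3. Description of optimal trajectories

The fast self-motions in our construction are unavoidable.

**Corollary 4.4.** *Under the hypotheses of Theorem 4.2, every family of unit-time moves with cost $O(m)$ has $k$-length $\asymp\sqrt m$. This applies in particular to the optimal biased splines.*

**Proof.** We have $\|\Phi\|_{L^2}\le K\sqrt\varepsilon$. By (2.3), $E\le K$ and $|\dot q|\le K/\sqrt\varepsilon$, which gives the upper bound. At some time $|\dot x|\ge|x_1-x_0|$, so

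$$\tfrac12|x_1-x_0|^2\le\int_0^1|\Phi||\dot q|\,dt. \tag{4.1}$$

The right side is at most $K\sqrt\varepsilon\,\big(\varepsilon^{-1/2}\int|\dot q|\,dt\big)^{1/2}$. Hence $\int|\dot q|\,dt\ge c/\sqrt\varepsilon$. $\square$

**Remark 4.5** (*Speed limits and massless links*). Inequality (4.1) holds for every unit-time move. A fixed bound on joint speeds therefore restores the lower bound $cm^2$.

Positive link inertia is also essential. Read $G$ as an arm with unit payload and link inertia $\varepsilon k$. For the moves of Theorem 4.2, its optimal cost has order $\varepsilon$ and tends to zero. At $\varepsilon=0$, however, (2.2) gives $|\ddot x|\le K|\Phi|$ near $x_0$, so the cost is bounded away from zero. For these moves, the massless-link cost is not the limit of the light-link costs.

### 4.4. Examples

When the tip can reach the base, Theorem 4.3 does not give the exact order of the cost for payload positions that are not collinear with the base. We do not determine that order in general. The following examples show that it depends on the arm.

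**Example 4.6** (*Balanced arms*). Take $n\ge5$ unit links and $k=\sum d\theta_j^2$. This metric arises when counterweights balance the unloaded arm about each joint and the resulting moments of inertia are equal. We claim that

$$C_m\asymp m\quad\text{and}\quad C_m^{\rm geo}\asymp m^2\qquad\text{whenever }x_0\ne x_1\text{ and }|x_0|,|x_1|\notin\mathcal R.$$

Since (H) holds, this covers almost every pair of postures.

Fix $\theta_5,\dots,\theta_n\in\{0,\pi\}$ so that $s=\sum_{j\ge5}\cos\theta_j$ equals $-1$ for odd $n$ and $-2$ for even $n$. Let $S$ be the torus of postures $(a,-a,b,-b,\theta_5,\dots,\theta_n)$. It is a component of the fixed set of

$$\theta\mapsto(-\theta_2,-\theta_1,-\theta_4,-\theta_3,-\theta_5,\dots,-\theta_n),$$

which is an isometry of both $k$ and $G$. The force along a curve in $S$ is invariant under this isometry, so it vanishes on the normal bundle of $S$. Hence curves that are cheap in $S$ are cheap in $Q$.

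On $S$ the payload is at the real point $r=2\cos a+2\cos b+s$, and

$$G=dr^2+2\varepsilon(da^2+db^2).$$

For $r$ near $0$, the fibre is a single closed curve on which $\cos a+\cos b$ is a constant in $(0,2)$. Its curvature has the sign of

$$\cos a\sin^2b+\cos b\sin^2a=(\cos a+\cos b)(1-\cos a\cos b)>0.$$

The curve moves inward as $r$ increases, so the first variation of length gives $V'<0$.

Proposition 3.1 therefore launches the payload leftward from a posture $q_*\in S$ with $x(q_*)=0$. Merge onto a track and catch the payload as in Steps 2 and 3 of Theorem 4.2. This shows that $q_*$ is equivalent to all good postures over the real axis.

Every good posture is thus equivalent to a rotation of $q_*$. These rotations are equivalent to each other, because rotating $q_*$ leaves the payload fixed. The claim follows from (2.5) and Propositions 2.1 and 2.2(a).

**Example 4.7** (*Three links*). Let $n=3$, with each length strictly less than the sum of the other two. We claim that

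$$x_0\times x_1\ne0\quad\Longrightarrow\quad C_m/m\to\infty.$$

So the collinearity assumption in Theorem 4.2 cannot be removed, although these moves cost $o(m^2)$.

Suppose instead that, along a sequence $\varepsilon\to0$, there are unit-time moves with $\|\Phi\|_{L^2}=O(\sqrt\varepsilon)$. By (2.3), $E$ is bounded. A subsequence of the payload curves then converges uniformly to a Lipschitz curve $X$ from $x_0$ to $x_1$, with weak convergence of derivatives. By (2.4), $X\times\dot X=0$. Thus $X$ can change ray only at the base.

Over a small disc about $0$, the configuration space has two components, each with coordinates $(x,\varphi)$, where $\varphi=\theta_1$. Rotation invariance gives $k_{\varphi\varphi}=A(e^{-i\varphi}x)$ for a smooth positive function $A$. Put $I=A(0)$ and $b=\frac12\nabla A(0)\in\mathbb C$.

Since $\dot x=O(1)$ and $\dot\varphi=O(\varepsilon^{-1/2})$, the momenta are

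$$p_x=\dot x+O(\sqrt\varepsilon),\qquad p_\varphi=\varepsilon\big(I+O(|x|)\big)\dot\varphi+O(\varepsilon).$$

With $\varrho=|x|+\sqrt\varepsilon+|\Phi|$, Lagrange's equations give

$$\dot p_\varphi=O(\varrho),\qquad\dot p_x=\varepsilon\dot\varphi^2e^{i\varphi}b+O(\varrho).$$

Set $P=p_x+i\,p_\varphi e^{i\varphi}b/I$. The terms in $\varepsilon\dot\varphi^2$ cancel on differentiating, so

$$P=\dot x+O(\sqrt\varepsilon),\qquad\dot P=O(\varrho).$$

In the limit, $X$ is of class $C^{1,1}$ inside the disc and satisfies $|\ddot X|\le K|X|$ there.

If $X$ and $\dot X$ vanished together, Gronwall's inequality would force $X\equiv0$, which is impossible. So $X$ meets the base finitely often, each time with continuous nonzero velocity. It therefore stays on one line through the base, contradicting $x_0\times x_1\ne0$.

## Appendix A. The volume of level sets near a saddle

The regularity of volumes near Morse critical values is studied in [6] for sublevel sets and in [11] for level sets. We need a one-sided nonvanishing statement in every dimension, which we prove directly.

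**Lemma A.1.** *Let $f$ be a smooth function on a Riemannian manifold, with $f^{-1}([-t_0,t_0])$ compact. Suppose the critical points in this set lie on $f^{-1}(0)$ and are nondegenerate, with a common signature $(\mu,\nu)$, where $\mu,\nu\ge1$. Let $\Omega$ be a component of $f^{-1}((0,t_0))$ whose closure contains a critical point.*

*Put $d=\mu+\nu-1$ and $V(t)=\operatorname{Vol}(\Omega\cap f^{-1}(t))$. Then $t^{d/2}V^{(d)}(t)$ has a nonzero limit as $t\downarrow0$. In particular, $V$ is not constant.*

**Proof.** *Step 1: localization.* Near a critical point, take Morse coordinates $\xi=(y,z)\in\mathbb R^\mu\times\mathbb R^\nu$ with $f=|y|^2-|z|^2$. By simultaneous diagonalization, we may assume that the metric is diagonal at $\xi=0$. Insert a cutoff $\chi(|z|^2)$ with small support, equal to $1$ near $0$.

The part of $V$ left after removing these local contributions is smooth up to $t=0$. The local level set is connected if $\mu\ge2$ and has two sheets if $\mu=1$. It suffices to show that each connected local piece contributes a nonzero limit whose sign depends only on $(\mu,\nu)$.

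The contribution of such a piece is $\int a\chi\,\omega_t$. Here $\omega_t=dy\,dz/df$ is the Leray measure on $\{f=t\}$, and $a$ is $|df|$ times the Riemannian density. We have $|\partial^ja|\le K_j|\xi|^{1-|j|}$. As $s\downarrow0$,

$$a(s\xi)/s\to a_0(\xi)=\sqrt{A(y)+B(z)}$$

with all derivatives, locally uniformly away from $0$. The quadratic forms $A$ and $B$ are positive definite.

*Step 2: reduction to $a_0$.* The field $X=(y,-z)/(2|\xi|^2)$ satisfies $Xf=1$. With $\mathcal Lh=\operatorname{div}(hX)$, we therefore have

$$\frac d{dt}\int h\,\omega_t=\int\mathcal Lh\,\omega_t.$$

Since $X$ is homogeneous of degree $-1$, we have $|\mathcal L^d(a\chi)|\le K|\xi|^{1-2d}$. This bound is integrable for $\omega_1$, whose radial density at infinity is $O(|\xi|^{d-2})$. Rescaling $\xi$ by $\sqrt t$ and using dominated convergence gives

$$t^{d/2}\Big(\frac d{dt}\Big)^{d}\int a\chi\,\omega_t\ \longrightarrow\ \int\mathcal L^da_0\,\omega_1.$$

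The same limit is obtained with $a_0$ in place of $a$, so we may assume $a=a_0$.

*Step 3: a one-dimensional integral.* Use polar coordinates with $|z|^2=u$ and $|y|^2=u+t$. The contribution becomes an integral over the unit directions $(\hat y,\hat z)$, with positive weight, of

$$v_\gamma(t)=\int_0^\infty u^{\nu/2-1}(u+\gamma t)^{1/2}(u+t)^{\mu/2-1}\chi(u)\,du.$$

The parameter $\gamma=A(\hat y)/(A(\hat y)+B(\hat z))$ ranges over a compact subset of $(0,1)$. Define, on the closed upper half-plane,

$$\Psi(u)=\int_0^us^{\nu/2-1}(s+\gamma)^{1/2}(s+1)^{\mu/2-1}\,ds,$$

using the branches that are positive for $s>0$. Integration by parts gives

$$v_\gamma(t)=-t^{d/2}\int_0^\infty\Psi(u/t)\,\chi'(u)\,du.$$

For $|u|>1$ there is a convergent expansion with real coefficients,

$$\Psi(u)=\kappa_0+\kappa_1\log u+\sum_{j\ge0,\ j\ne d/2}b_ju^{d/2-j},$$

in which $\kappa_1=0$ if $d$ is odd. Up to a power series in $t$, which converges uniformly in $\gamma$, it follows that

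$$v_\gamma(t)=\kappa_0\,t^{d/2}\quad(d\text{ odd}),\qquad v_\gamma(t)=-\kappa_1\,t^{d/2}\log t\quad(d\text{ even}).$$

*Step 4: the coefficient does not vanish.* If $d$ were odd and $\kappa_0=0$, then $\Psi$ would be purely imaginary on $(-\infty,-1)$. If $d$ were even and $\kappa_1=0$, it would be real there. In either case, continuity would make $\Psi(-1)$ real or purely imaginary.

On the other hand, integrating separately over $(-\gamma,0)$ and $(-1,-\gamma)$ gives

$$\Psi(-1)=-i^{\,\nu-2}(I_1+iI_2),\qquad I_1,I_2>0.$$

This number is neither real nor purely imaginary. So the relevant coefficient is nonzero for every $\gamma\in(0,1)$. It is continuous in $\gamma$, and hence its sign depends only on $(\mu,\nu)$. Differentiating $d$ times and integrating over the directions proves the lemma. $\square$
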